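# Performative Federated Learning Beyond the Contraction Threshold: The Complexity of Stability under Strong Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning when every client's data distribution responds to the deployed model. A performatively stable model is known to be easy to find when the feedback strength $\rho=\bar\epsilon L/\mu$ is below one. Just above one, the worst case needs a number of deployments exponential in the model dimension $d$. We show that the exponent is governed by how much of the model each client reacts to.

Suppose that each client responds to its own unknown, nonlinear, $k$-dimensional summary of the model, and that responses are bounded. For every $\rho>1$, we find a single $\xi$-stable model with $(1/\xi)^{O(\min\{d,\,k\rho^2\})}$ deployments, for any number of clients. The algorithm runs in polynomial time for fixed $k$ and $\rho$. Once $\min\{d,k\rho^2\}$ exceeds a universal constant, a lower bound for all randomized algorithms matches this exponent up to a constant factor.

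For scalar summaries, we also show that performative FedAvg converges at a dimension-free rate for every $\rho<2$, and can fail for every $\rho>2$. The proof constructs a smooth potential for a gradient field that is in general neither conservative nor monotone.

## 1 Introduction

A deployed model often changes the data on which it is later retrained. Users leave a service that works poorly for them, and borrowers react to their credit scores. Performative prediction [21] describes this by a map from models to distributions. It calls a model *performatively stable* (PS) if retraining on the data it induces returns the same model.

Jin et al. [11] brought this problem to federated learning (FL), where each client has its own distribution map. They proved that the PS solution is unique, and that their `P-FedAvg` algorithm finds it, when the average sensitivity satisfies $\rho=\bar\epsilon L/\mu<1$.

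A server does not control how strongly its clients react, so one wants to know what is possible for larger $\rho$. There are three obstacles. 1) *Many equilibria:* stable models need not be unique, and retraining can cycle. 2) *Worst-case hardness:* for general distribution maps, the problem is PPAD-hard and needs $2^{\Omega(d)}$ queries when $\rho$ is slightly above one [2]. 3) *Heterogeneity:* even if each client reacts to one number, different clients react to different numbers, so the federation can react to all $d$ parameters.

We call the quantity that a client reacts to its *signal*. It may be the client's own prediction, its own error rate, or the weights on the features it can manipulate. Our findings are the following.

- **Stability is tractable at every fixed feedback strength.** With $k$-dimensional signals, a new algorithm, `P-FedMix`, finds one $\xi$-stable model in $(1/\xi)^{O(\min\{d,k\rho^2\})}$ deployments. It does not know or observe the signals (Theorem 3.1).
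- **This exponent is optimal.** No algorithm improves it by more than a constant factor, even if deployments reveal the clients' distributions exactly (Theorem 3.2).
- **For scalar signals, the threshold of `P-FedAvg` is $\rho=2$.** Below it, the unmodified algorithm converges under full and partial participation, with linear speedup (Theorem 3.3). Above it, two clients suffice to make it fail (Proposition 3.4).

### 1.1 Related Works

**Federated Learning.** The average-sensitivity condition comes from Li, Yau and Wai [16]. Jin et al. [11] extended the analysis to local steps and partial participation. Later work treats performative optimality [27] and bilevel problems under a contraction condition [22].

**Performative Prediction.** Retraining and stochastic gradient methods converge for $\rho<1$ [19, 21]. Anagnostides et al. [2] show that the general problem becomes hard when $\rho-1$ is of the order of the target accuracy. Farina and Perdomo find stable *mixtures* of models for arbitrary distribution maps [6, 7], and a single stable model when $\rho\le1$ [7]. Our guarantees concern a single model and $\rho>1$.

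Responses to one's own prediction are studied in [13, 20], and responses to one's own risk in [9]. Khorsandi et al. [12] retrain on combinations of past datasets to speed up convergence. `P-FedMix` uses the same operation with a different rule for choosing the combination.

**Fixed Points and Dynamical Systems.** Our counting argument follows the pattern of dimension bounds for invariant sets [18]. We also use Maurey's sparsification, as Barman did for Nash equilibria [5], and a Gaussian-mass argument familiar from lattices [4]. The lower bound combines hidden paths [1, 10] with error-correcting codes, following Rubinstein [24].

The analysis of `P-FedAvg` uses contraction of areas, a condition that goes back to Hartman and Olech [8]. Smith [25] and Li and Muldowney [17] proved qualitatively that it forces bounded solutions of an ODE to converge. We obtain a smooth potential with dimension-free constants. Its skew-symmetric form is the one proposed by Ao [3] and solved for linear systems in [14]. We smooth it by the method of Lasry and Lions [15].

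## 2 Problem Formulation

Norms are Euclidean unless marked otherwise. The letters $C,c$ denote positive universal constants that may change between occurrences.

### 2.1 System Settings and Objectives

There are $N$ clients with weights $p_i>0$ summing to one. When $\theta\in\mathbb R^d$ is deployed, client $i$ draws data from $\mathcal D_i(\theta)$. Define
$$f_i(\theta';\theta)=\mathbb E_{Z\sim\mathcal D_i(\theta)}\,\ell(\theta';Z),\qquad f=\sum_i p_if_i,\qquad \Phi(\theta)=\arg\min_{\theta'}f(\theta';\theta).$$
Gradients are taken in the first argument. We write $F_i(\theta)=\nabla f_i(\theta;\theta)$ and $F=\sum_ip_iF_i$.

A PS solution is a fixed point of $\Phi$, or equivalently a zero of $F$. A model is **$\xi$-stable** if $\|\theta-\Phi(\theta)\|\le\xi$.

For a finitely supported distribution $w$ over models, let $f(\cdot;w)=\mathbb E_{q\sim w}f(\cdot;q)$, and let $\Phi(w)$ be its minimizer. This is the result of retraining on data pooled from several deployments.

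### 2.2 Key Assumptions

The first two assumptions are those of [11].

**Assumption 2.1 (Strong Convexity).** For every $\theta$, the function $f(\cdot;\theta)$ is $\mu$-strongly convex.

**Assumption 2.2 (Smoothness).** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$.

**Assumption 2.3 (Sensitivity to a Signal).** For each $i$ there are $\epsilon_i>0$ and a 1-Lipschitz map $s_i:\mathbb R^d\to\mathbb R^{k_i}$ such that
$$\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\epsilon_i\|s_i(\theta)-s_i(\theta')\|.$$

Here $\mathcal W_1$ is the 1-Wasserstein distance. Taking $s_i(\theta)=\theta$ gives the sensitivity assumption of [11], so Assumption 2.3 only introduces the parameter $k_i$.

A client that reacts to its score $\langle\theta,x_i\rangle$, or to its own risk, has $k_i=1$. In the credit-scoring experiment of [11], applicants manipulate three features and $k_i=3$. The signals of different clients may be unrelated, and together they may determine $\theta$.

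**Assumption 2.4 (Bounded Response).** $\|\nabla f(0;\theta)\|\le\mu R$ for all $\theta$.

This holds for some $R$ whenever the data are bounded. It is not needed when $\rho<1$. For $\rho\ge1$, some such condition is needed to exclude $\Phi(\theta)=\theta+1$, which has no fixed point.

The last assumption is used only for statements about samples. It has the same form as the noise and heterogeneity conditions of [11].

**Assumption 2.5 (Noise and Heterogeneity).** For all $i$ and $\theta$,
$$\mathbb E_{Z\sim \mathcal D_i(\theta)}\|\nabla\ell(\theta;Z)-F_i(\theta)\|^2\le\sigma^2(1+\|\theta\|^2),\qquad \|F_i(\theta)-F(\theta)\|^2\le\varsigma^2(1+\|\theta\|^2).$$

Our results depend on three averages over clients:
$$\rho=\frac L\mu\sum_ip_i\epsilon_i,\qquad \nu=\frac L\mu\sum_ip_i\epsilon_i\sqrt{k_i},\qquad \tilde\mu=2\mu-L\sum_ip_i\epsilon_i\min\{k_i,2\}.$$
For scalar signals, $\nu=\rho$ and $\tilde\mu=(2-\rho)\mu$.

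Coupling the distributions and using Assumptions 2.2 and 2.3 gives
$$\|\nabla f_i(x;\theta)-\nabla f_i(x';\theta')\|\le L\|x-x'\|+L\epsilon_i\|s_i(\theta)-s_i(\theta')\|.\tag{1}$$
Strong convexity gives the first inequality below. The other two follow by taking $x=0$ and $x=\Phi(\theta)$:
$$\|x-\Phi(w)\|\le\frac{\|\nabla f(x;w)\|}\mu,\qquad\|\Phi(w)\|\le R,\qquad\|\Phi(\theta)-\Phi(w)\|\le\rho\max_{q\in\operatorname{supp}w}\|q-\theta\|.\tag{2}$$
In particular, a PS solution exists by Brouwer's theorem.

### 2.3 Properties of the PS Solutions

Two structural facts take the place of uniqueness. The first says that retraining maps a ball to a set with few well-separated points, in any dimension.

**Proposition 2.6 (Packing).** Under Assumptions 2.1–2.3, let $w_1,\dots,w_n$ be supported in one ball of radius $r$. If the points $\Phi(w_j)$ are pairwise at distance at least $b$, then
$$n\le2\exp(C\nu^2r^2/b^2).$$

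Applied to point masses, this shows that the set of PS solutions has doubling dimension $O(1+\nu^2)$.

For the second fact, suppose $\tilde\mu>0$ and set
$$\Lambda=L(1+\max_i\epsilon_i),\qquad\chi=1+2\Lambda/\tilde\mu,\qquad\beta=24\chi^2\Lambda.$$
By (1), each $F_i$ is $\Lambda$-Lipschitz.

**Proposition 2.7 (Potential).** Under Assumptions 2.1–2.4, if $\tilde\mu>0$, there is a function $V:\mathbb R^d\to\mathbb R$ with $\beta$-Lipschitz gradient such that
$$\langle\nabla V,F\rangle\ge\tfrac12\|F\|^2,\qquad\|\nabla V\|\le2\chi\|F\|,\qquad V(0)-\inf V\le4\chi\Lambda R^2.$$

The PS solutions are therefore exactly the critical points of $V$. Appendix A proves both propositions.

### 2.4 The `P-FedMix` and `P-FedAvg` Algorithms

**`P-FedMix`.** Let $J=\lceil16\rho^2\rceil$ and $\tau=\xi/(1+12\rho)$. Clients keep the data from every deployment. The server keeps the set $Q$ of deployed models. It first deploys $0$, and then repeats the following steps.

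1. For each new tuple $\mathbf q=(q_1,\dots,q_J)\in Q^J$, viewed as a uniform distribution, compute $x_{\mathbf q}$ with $\|x_{\mathbf q}-\Phi(\mathbf q)\|\le\tau$. Define its *spread* as $r_{\mathbf q}=\max_j\|x_{\mathbf q}-q_j\|$.
2. If some tuple has $r_{\mathbf q}\le12\tau$, return $x_{\mathbf q}$.
3. Otherwise, choose a tuple with $r_{\mathbf q}\le3\operatorname{dist}(x_{\mathbf q},Q)$. Deploy $x_{\mathbf q}$ and add it to $Q$.

Step 1 is an ordinary strongly convex FL problem on stored data, and it needs no new deployment. An upper bound on $\rho$ can be used in place of $\rho$.

**`P-FedAvg` [11].** Start from $\bar\theta^0=0$. In each round, every client starts at the server's model and takes $E$ steps
$$\theta_i\leftarrow\theta_i-\eta\nabla\ell(\theta_i;Z),\qquad Z\sim\mathcal D_i(\theta_i).$$
Under *full participation*, the server averages the results with weights $p_i$. Under *Scheme I*, it averages $K$ clients drawn independently from $p$. Under *Scheme II*, where $p_i=1/N$, it averages $K$ clients drawn without replacement.

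## 3 Convergence Analysis

### 3.1 Convergence of `P-FedMix`

**Theorem 3.1 (Every Feedback Strength).** Under Assumptions 2.1–2.4, let $0<\xi\le R$. Step 3 of `P-FedMix` can always be carried out, and the algorithm returns a $\xi$-stable model after at most
$$n_{\max}=\left(\frac{2(1+12\rho)R}{\xi}\right)^{C\min\{d,\;1+\nu^2\}}$$
deployments. It solves at most $n_{\max}^J$ static retraining problems.

The proof is in Appendix B. Kakutani's theorem gives a model that is optimal for a mixture of its nearest past deployments. If those deployments are close to it, the model is nearly stable. Otherwise it lies in an unexplored region, and Proposition 2.6 limits how often this can happen at each scale.

### 3.2 A Matching Lower Bound

For the lower bound, deploying $\theta$ reveals all the distributions $\mathcal D_i(\theta)$ exactly. Computation and communication are free. Each distinct model shown to any client counts as one deployment.

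**Theorem 3.2 (Lower Bound).** Let $\rho>1$ and $k\le d$ satisfy $\min\{d,k\rho^2\}\ge C$. Let $R/\xi$ be sufficiently large in terms of $\rho$ alone. Consider any randomized algorithm that makes at most
$$(R/\xi)^{c\min\{d,\;k\rho^2\}}$$
deployments. There is an instance satisfying Assumptions 2.1–2.5, with $\mu=L=1$, $\sigma=0$, all $k_i\le k$ and feedback strength at most $\rho$, on which the algorithm returns a $\xi$-stable model with probability at most $1/4$.

When all $k_i\le k$, we have $\nu^2\le k\rho^2$. In the range of Theorem 3.2, the two theorems therefore determine the deployment complexity:
$$\boxed{(R/\xi)^{\Theta(\min\{d,\;k\rho^2\})}}$$

The proof is in Appendix C. It hides a long path in a Cantor set of codewords in dimension $m\asymp\min\{d,k\rho^2\}$. Differences of codewords are spread evenly over the coordinates. A client responsible for $k$ of them therefore contributes only $O(\sqrt{k/m})$ to the feedback strength.

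### 3.3 Convergence of `P-FedAvg`

**Constants related to system design.** Let $\omega=0$ under full participation, and $\omega=1/K$ under Schemes I and II. Set
$$h=\eta E,\qquad v^2=\frac{2\sigma^2}{E}\Big(\omega+\sum_ip_i^2\Big)+\omega\varsigma^2,$$
$$c_1=54\chi^2(\Lambda^2+\sigma^2),\qquad B=\tfrac32\beta hv^2+c_1h^2(\sigma^2+\varsigma^2).$$

**Theorem 3.3 (Full and Partial Participation).** Suppose that Assumptions 2.1–2.5 hold and $\tilde\mu>0$. For scalar signals, this means $\rho<2$. Let $\eta$ be small enough that $\beta h\le1/12$ and $c_1h^2+2B/\mu^2\le1/8$. Then, for every positive multiple $T$ of $E$,
$$\frac ET\sum_{j=0}^{T/E-1}\mathbb E\big\|\bar\theta^{jE}-\Phi(\bar\theta^{jE})\big\|^2\le\frac{1}{\mu^2}\left(\frac{32\chi\Lambda R^2}{\eta T}+8(1+2R^2)B\right).$$

For uniform weights and large $T$, this gives the following rates. The hidden constants do not depend on $d$, $N$, $K$ or $E$.

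- Full participation with $\eta=\sqrt{N/T}$ gives $O(1/\sqrt{NT}+NE^2/T)$.
- Partial participation with $\eta=\sqrt{K/(ET)}$ gives $O(\sqrt{E/(KT)}+KE/T)$.

**Proposition 3.4 (The Threshold Is Sharp).** For every $\rho>2$, there is a noiseless instance satisfying Assumptions 2.1–2.5, with $d=N=2$ and scalar signals, and there are $h_0,\xi_0>0$, such that the following holds. If the step sizes in each round sum to at most $h_0$, then no server iterate of `P-FedAvg` with full participation is $\xi_0$-stable.

Appendix D proves both statements.

### 3.4 Discussions on the Algorithms and Solutions

**The range $1<\rho<2$.** This range differs qualitatively from the contractive one. With $\ell=\frac12\|\theta-z\|^2$ and $Z=\rho\tanh(\theta_1)e_1$, there are three PS solutions. With the opposite sign, exact retraining has an attracting cycle of period two. Theorem 3.3 covers arbitrary averages of such clients, with any directions and any Lipschitz signals.

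**Heterogeneity.** The exponent in Theorem 3.1 depends only on the average $\nu$. Some clients may be very sensitive, or may react to the entire model, if their weight is small enough.

**Samples and communication.** Under Assumption 2.5, Step 1 can be done by projected SGD on the ball of radius $R$. Each step draws $q\sim\mathbf q$ and uses one unused stored sample from each $\mathcal D_i(q)$.

Deployed models have norm at most $2R$. By smoothness, the averaged stochastic gradient then has second moment at most $G^2$, where $G=6LR+\sigma(1+2R)$. After $n$ steps of size $1/(\mu t)$, the mean squared error is at most $4G^2/(\mu^2n)$ [23, Lemma 1].

By Markov's inequality and a union bound, $n\ge4G^2n_{\max}^J/(\mu^2\tau^2\delta)$ makes all calls accurate with probability at least $1-\delta$. For fixed $\rho$, $\nu$ and $\delta$, the samples per client and the communication rounds are thus polynomial in $R/\xi$ and $G/(\mu R)$. They do not depend on $d$ or $N$.

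**Limitations.** We have not optimized the constants in the exponents, and enumerating all tuples makes `P-FedMix` impractical as stated. Theorem 3.3 bounds an average over iterates, and it does not say which PS solution is approached. It does not cover $\rho=2$. We report no experiments.

## 4 Conclusion

Beyond the contraction threshold, a federation whose clients react to $k$-dimensional signals behaves like a fixed-point problem in dimension $\Theta(\min\{d,k\rho^2\})$. For fixed $k$ and $\rho$, a single approximately stable model can be found in polynomial time, however many parameters and clients there are. For scalar signals, federated averaging already suffices when $\rho<2$. The exact exponent for small $k\rho^2$ remains open, as does the design of a practical method for $\rho>2$.

## References

1. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
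2. I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180.
3. P. Ao. Potential in stochastic differential equations: novel construction. *J. Phys. A*, 2004.
4. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
5. S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.
6. G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207.
7. G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
8. P. Hartman, C. Olech. On global asymptotic stability of solutions of differential equations. *Trans. AMS*, 1962.
9. T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.
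10. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
11. K. Jin, T. Yin, Z. Chen, Z. Sun, X. Zhang, Y. Liu, M. Liu. Performative federated learning: a solution to model-dependent and heterogeneous distribution shifts. arXiv:2305.05090.
12. P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien, G. Gidel. Tight lower bounds and improved convergence in performative prediction. 2025.
13. M. Kim, J. C. Perdomo. Making decisions under outcome performativity. ITCS, 2023.
14. C. Kwon, P. Ao, D. Thouless. Structure of stochastic dynamics near fixed points. *PNAS*, 2005.
15. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
16. Q. Li, C.-Y. Yau, H.-T. Wai. Multi-agent performative prediction with greedy deployment and consensus seeking agents. arXiv:2209.03811.
17. M. Y. Li, J. Muldowney. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.*, 1995.
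18. J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J. Differential Equations*, 1976.
19. C. Mendler-Dünner, J. C. Perdomo, T. Zrnic, M. Hardt. Stochastic optimization for performative prediction. NeurIPS, 2020.
20. J. C. Perdomo. Revisiting the predictability of performative, social events. ICML, 2025.
21. J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.
22. L. Qian, C. Liu, X. Cao, J. Zhao, K.-Y. Lam. Federated bilevel performative prediction. arXiv:2606.19734.
23. A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.
24. A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
25. R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh A*, 1986.
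26. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
27. X. Zheng et al. ProFL: performative robust optimal federated learning. arXiv:2410.18075.

## A Proof of Propositions 2.6 and 2.7

### A.1 Proof of Proposition 2.6

We use the following case of Dudley's inequality [26, Theorem 8.1.3]. Let $(X_s)$ be a centered process indexed by a subset of a ball of radius $r$ in $\mathbb R^k$. If each $X_s-X_{s'}$ is sub-Gaussian with parameter $a\|s-s'\|$, then $\mathbb E\sup_sX_s\le Car\sqrt k$.

Write $y_j=\Phi(w_j)$, and let $o$ be the center of the ball. For $\lambda>0$, define
$$Z_\lambda(y)=\sum_je^{-\lambda\|y_j-y\|^2},\qquad\zeta(\lambda)=\max_y\log Z_\lambda(y).$$
Fix a maximizer $y$. Draw $j$ with probability proportional to $e^{-\lambda\|y_j-y\|^2}$, and put $U=y_j-y$. The inequality $Z_\lambda(y+g/(2\lambda))\le Z_\lambda(y)$ reads
$$\mathbb Ee^{\langle g,U\rangle}\le e^{\|g\|^2/(4\lambda)}\quad\text{for all }g.$$
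Thus $U$ is centered and sub-Gaussian.

Since $\nabla f(y_j;w_j)=0$, strong convexity gives $\mu\|U\|^2\le-\langle\nabla f(y;w_j),U\rangle$. Using $\mathbb EU=0$, we get
$$\mu\,\mathbb E\|U\|^2\le\sum_ip_i\,\mathbb E\sup_{\|q-o\|\le r}\langle\nabla f_i(y;o)-\nabla f_i(y;q),U\rangle.$$
By (1), the $i$-th process depends on $q$ only through $s_i(q)$, which lies in a ball of radius $r$ in $\mathbb R^{k_i}$. Dudley's inequality applies with $a=L\epsilon_i/\sqrt{2\lambda}$. Hence
$$\mathbb E\|U\|^2\le A/\sqrt\lambda,\qquad A:=C\nu r.$$

By Jensen's inequality,
$$\zeta(4\lambda)\ge\log Z_{4\lambda}(y)=\zeta(\lambda)+\log\mathbb Ee^{-3\lambda\|U\|^2}\ge\zeta(\lambda)-3A\sqrt\lambda.$$
Sum this over $\lambda=\lambda_*/4,\lambda_*/16,\dots$. Since $\zeta(\lambda)\to\log n$ as $\lambda\to0$,
$$\log n\le\zeta(\lambda_*)+3A\sqrt{\lambda_*}.$$

Choose $\sqrt{\lambda_*}=8A/b^2$. At this value $\mathbb E\|U\|^2\le b^2/8$, so $\|U\|<b/2$ with probability at least $1/2$. At most one $y_j$ is that close to $y$, and its unnormalized weight is at most one. Thus $\zeta(\lambda_*)\le\log2$, and $\log n\le\log2+24A^2/b^2$. ∎

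### A.2 Proof of Proposition 2.7

**Step 1: an inequality on planes.** We claim that, for every orthonormal pair $u,v$,
$$u^\top DF\,u+v^\top DF\,v\ge\tilde\mu\quad\text{almost everywhere},\tag{3}$$
where $DF$ is the Jacobian.

Let $G_i(x',x)=\nabla f_i(x';x)$. By the theorems of Rademacher and Fubini, for almost every $a$ the following holds at almost every $x$: each $G_i$ is differentiable at $(x+a,x)$, and each $s_i$ is differentiable at $x$.

At such a point, strong convexity gives $u^\top(\sum_ip_iD_1G_i)u\ge\mu$, and likewise for $v$. By (1), $\|D_2G_i\,g\|\le L\epsilon_i\|Ds_i\,g\|$ for all $g$. So $D_2G_i$ has norm at most $L\epsilon_i$ and rank at most $k_i$, which gives
$$|u^\top D_2G_i\,u+v^\top D_2G_i\,v|\le L\epsilon_i\min\{k_i,2\}.$$
Therefore the field $x\mapsto\sum_ip_iG_i(x+a,x)$ satisfies (3).

As $a\to0$, these fields converge uniformly to $F$. Integrating against nonnegative test functions shows that (3) passes to the limit. It is also preserved by mollification. In Steps 2 and 3 we assume that $F$ is smooth, $\Lambda$-Lipschitz and satisfies (3).

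**Step 2: an exact potential.** Let $\varphi_t$ be the flow of $\dot x=-F(x)$. Put $M_t=D\varphi_t$ and $A_t=DF\circ\varphi_t$. Then $\dot M_t=-A_tM_t$ and $F\circ\varphi_t=M_tF$.

Consider the area of the parallelogram spanned by $M_tu$ and $M_tv$. Its logarithmic derivative is minus the trace of $A_t$ on the plane they span. By (3), the area is at most $e^{-\tilde\mu t}\|u\|\|v\|$.

For a skew-symmetric matrix $S$, the number $|a^\top Sb|$ is at most $\|S\|$ times the area spanned by $a$ and $b$. Hence the skew-symmetric matrix $\Omega_t=M_t^\top(A_t-A_t^\top)M_t$ satisfies
$$\|\Omega_t\|\le2\Lambda e^{-\tilde\mu t}.$$

Define $Y_t=M_t^\top(F\circ\varphi_t)$. Differentiating in space and in time gives
$$DY_t-DY_t^\top=\Omega_t,$$
$$\dot Y_t=-M_t^\top(A_t^\top+A_t)(F\circ\varphi_t)=-\nabla\|F\circ\varphi_t\|^2-\Omega_tF.$$
Since $Y_0=F$, integration gives
$$H_t:=\Big(I-\int_0^t\Omega_s\,ds\Big)F=Y_t+\nabla\int_0^t\|F\circ\varphi_s\|^2\,ds.$$

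The last expression shows that $DH_t-DH_t^\top=\Omega_t$, which tends to zero uniformly. The definition shows that $H_t$ converges locally uniformly to $(I-S)F$. Here $S=\int_0^\infty\Omega_s\,ds$ is skew-symmetric and $\|S\|\le2\Lambda/\tilde\mu$.

By Stokes' theorem, the limit has zero circulation around every triangle. It is therefore the gradient of a $C^1$ function $V_0$, and
$$\langle\nabla V_0,F\rangle=\|F\|^2,\qquad\|\nabla V_0\|\le\chi\|F\|.\tag{4}$$

**Step 3: smoothing.** Let $\lambda=1/\beta$, and define
$$\psi(y)=\max_z\Big[\frac{\langle y,z\rangle}{2\lambda}-\frac{\|z\|^2}{4\lambda}-V_0(z)\Big],\qquad V(x)=\frac{\|x\|^2}{2\lambda}-\min_y\Big[\psi(y)+\frac{\|y-2x\|^2}{4\lambda}\Big].$$
By (4), $|V_0(z)|\le\chi\Lambda\|z\|^2/2+O(1+\|z\|)$. So the maximum is attained, its maximizers are locally bounded in $y$, and $\psi$ is finite and convex.

The minimizer is $y=\operatorname{prox}_{2\lambda\psi}(2x)$, and $\nabla V(x)=(y-x)/\lambda$. The map $2\operatorname{prox}-I$ is nonexpansive, so $\nabla V$ is $\beta$-Lipschitz.

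Optimality of $y$ gives $(2x-y)/(2\lambda)\in\partial\psi(y)$. By Danskin's formula, $2x-y=\sum_ja_jz_j$ is a finite convex combination of maximizers. Each maximizer satisfies $y-z_j=2\lambda\nabla V_0(z_j)$. It follows that
$$\nabla V(x)=\sum_ja_j\nabla V_0(z_j).$$

Let $r=\max_j\|z_j-x\|$. Writing $z_j-x=(z_j-y)+(y-x)$ and using (4), we get
$$r\le3\lambda\chi(\|F(x)\|+\Lambda r).$$
Since $3\lambda\chi\Lambda=1/(8\chi)$, this implies $\|F(z_j)-F(x)\|\le\Lambda r\le\|F(x)\|/(7\chi)$. By (4) again,
$$\langle\nabla V_0(z_j),F(x)\rangle\ge\|F(z_j)\|\big(\|F(z_j)\|-\tfrac17\|F(x)\|\big)\ge\tfrac{30}{49}\|F(x)\|^2,$$
and $\|\nabla V_0(z_j)\|\le2\chi\|F(x)\|$. Averaging over $j$ proves the first two claims for smooth $F$.

For general $F$, apply this to a sequence of mollifications, normalized so that $V(0)=0$. The gradients are $\beta$-Lipschitz and bounded at the origin. The Arzelà–Ascoli theorem gives a limit with the same properties.

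**Step 4: the lower bound on $V$.** Assumptions 2.1 and 2.4 give
$$\langle F(x),x\rangle\ge\mu\|x\|(\|x\|-R).\tag{5}$$
Every trajectory of $\dot x=-F(x)$ therefore approaches the ball of radius $R$. Since $V$ does not increase along trajectories, its infimum is its minimum on that ball. On that ball $\|F\|\le\mu R+LR\le2\Lambda R$, so $V(0)-\inf V\le4\chi\Lambda R^2$. ∎

## B Proof of Theorem 3.1

### B.1 Key Lemma

**Lemma B.1 (Progress).** For every finite nonempty $Q$, some $\mathbf q\in Q^J$ satisfies $r_{\mathbf q}\le12\tau$ or $r_{\mathbf q}\le3\operatorname{dist}(x_{\mathbf q},Q)$.

### B.2 Completing the Proof of Theorem 3.1

Lemma B.1 shows that Step 3 is always possible. If the algorithm returns $x_{\mathbf q}$, then (2) gives $\|x_{\mathbf q}-\Phi(x_{\mathbf q})\|\le\tau+12\rho\tau=\xi$. It remains to count deployments.

All computed models have norm at most $2R$, so the spread of each model deployed in Step 3 lies in $(12\tau,4R]$. Divide these deployments into at most $1+\log_2(R/\tau)$ classes, each with spreads in an interval $(a,2a]$ where $a\ge12\tau$.

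Fix a class. Each of its models is more than $a/3$ from all earlier models. Replace every $x_{\mathbf q}$ by the exact minimizer $\Phi(\mathbf q)$, and call the resulting set $Y$. Then:

- the points of $Y$ are more than $a/3-2\tau\ge a/6$ apart;
- each point of $Y$ is within $2a+\tau\le3a$ of every entry of its tuple.

Let $n(b)$ be the largest number of points of $Y$ in a closed ball of radius $b$ centered in $Y$. Thus $n(a/6)=1$.

For $b\ge a/6$, take a maximal $b$-separated set among the points of $Y$ in a ball of radius $2b$. Their tuples lie in the concentric ball of radius $2b+3a\le20b$. By Proposition 2.6 and the usual volume bound, this set has at most
$$M_0=\min\{2e^{C\nu^2},5^d\}$$
points. Maximality gives $n(2b)\le M_0\,n(b)$.

The diameter of $Y$ is at most $2R$, and $a/6\ge2\tau$. Hence $|Y|\le M_0^{1+\log_2(R/\tau)}$. Summing over the classes and adding the first deployment gives at most $(2R/\tau)^{C\min\{d,1+\nu^2\}}$ deployments. ∎

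### B.3 Deferred Proof of the Key Lemma

Map each distribution $w$ on $Q$ to the set of distributions supported on the points of $Q$ nearest to $\Phi(w)$. By (2), $\Phi(w)$ is continuous in $w$. The correspondence therefore has a closed graph and nonempty convex values.

Kakutani's theorem gives a fixed point $w$. Put $x=\Phi(w)$ and $r=\operatorname{dist}(x,Q)$. Every point in the support of $w$ is at distance exactly $r$ from $x$.

Draw $q_1,\dots,q_J$ independently from $w$. The vectors $\nabla f(x;q_j)$ have mean zero. By (1), they lie within $\mu\rho r$ of $F(x)$, so their variance is at most $\mu^2\rho^2r^2$. Some tuple therefore satisfies
$$\|\nabla f(x;\mathbf q)\|\le\mu\rho r/\sqrt J\le\mu r/4.$$
By (2), $\|x_{\mathbf q}-x\|\le r/4+\tau$.

If $r\le4\tau$, then $r_{\mathbf q}\le6\tau$. Otherwise $\|x_{\mathbf q}-x\|\le r/2$, so $r_{\mathbf q}\le3r/2$ and $\operatorname{dist}(x_{\mathbf q},Q)\ge r/2$. ∎

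## C Proof of Theorem 3.2

### C.1 Additional Notation

Fix integers $m,n\ge1$. In this appendix $h=4^{-n}/130$, and $[x]_I$ is the point of the interval $I$ nearest to $x$. For $z=(u,y)\in\mathbb R^2\times\mathbb R^{2m}$, put
$$\|z\|_*=\max\{\|u\|_\infty,\sqrt m\,\|y\|_\infty\}.$$
Then $\|z\|\le2\|z\|_*$. Call a map *flat* if it is $C$-Lipschitz from the Euclidean norm to $\|\cdot\|_*$.

**Words.** The Gilbert–Varshamov bound gives a code $\mathcal C\subset\{\pm m^{-1/2}\}^m$ with at least $e^{m/8}$ elements and pairwise distances in $[1,2]$. A *word* is a vector $\sum_{j=1}^n4^{-j}c_j$ with $c_j\in\mathcal C$.

If two words $v,w$ first differ at index $j$, summing the geometric tail gives
$$\|v-w\|\ge4^{-j}/3,\qquad\sqrt m\,\|v-w\|_\infty\le\tfrac83\,4^{-j}\le8\|v-w\|.\tag{6}$$
There are $M\ge e^{mn/8}$ words. We take $n$ large enough that $H=\lfloor\sqrt M/4\rfloor\ge4$.

**The public set.** Let $X$ consist of all points
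$$\Pi(t,v,v')=\big(\cos2\pi t,\ \sin2\pi t,\ |\cos\pi t|\,v,\ |\sin\pi t|\,v'\big),$$
where $t\in\mathbb R$ and $v,v'$ are words. In such a representation, the word with the larger coefficient is called *dominant*, with ties broken arbitrarily. The map $\Pi$ is 1-periodic in $t$, and is 8-Lipschitz in $t$ for both norms. Also $\|\Pi\|_*\le1$.

**The hidden path.** Choose distinct words $v_0,\dots,v_{2H+1}$ uniformly at random, and put
$$\gamma(t)=\Pi\big(t,\ v_{2\lfloor t+1/2\rfloor},\ v_{2\lfloor t\rfloor+1}\big),\qquad t\in[0,H].$$
A word is replaced only when its coefficient vanishes, so $\gamma$ is 8-Lipschitz for both norms. The word $v_j$ occurs only when $|t-j/2|\le1/2$, and is dominant only when $|t-j/2|\le1/4$.

### C.2 Key Lemmas

**Lemma C.1 (Geometry).** Let $z,z'\in X$, with given representations.

1. $\|z-z'\|_*\le26\|z-z'\|$.
2. If $\|z-z'\|\le10h$, the dominant word of $z$ occurs in $z'$.
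3. If $\|\gamma(s)-\gamma(s')\|\le10h$, then $4|s-s'|\le\|\gamma(s)-\gamma(s')\|$.

By part 1, we can extend each coordinate of the identity on $X$ with the same Lipschitz constant (McShane's extension) and then truncate it. This gives a flat map $P$ on $\mathbb R^{2m+2}$ that fixes $X$ and has $\|P\|_*\le1$. It does not depend on the hidden path.

Let $\Delta(z)$ be the distance from $z$ to the path. When $\Delta(z)\le2h$, define
$$t(z)=\min\{s+\|z-\gamma(s)\|:\ s\in[0,H],\ \|z-\gamma(s)\|\le5h\}.$$
Put $b(z)=[2-\Delta(z)/h]_{[0,1]}$. Add one real coordinate $a$, and define
$$S(z,a)=b(z)\,\gamma\Big(\big[t(z)+h[a]_{[-1,1]}\big]_{[0,H]}\Big)+(1-b(z))P(z),$$
$$\psi_1=\tfrac h4-\|z-\gamma(0)\|,\qquad\psi_2=\min\{\tfrac h4-\Delta(z),\ h(a+\tfrac34)\},\qquad\psi=\max\{\psi_1,\psi_2,-h\}.$$
The first term of $S$ is omitted when $b(z)=0$. The hard retraining map is $\Psi=(\Psi_z,\Psi_a)$, where
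$$\Psi_z=\gamma(0)+[a+2]_{[0,1]}\big(S(z,a)-\gamma(0)\big),\qquad\Psi_a=[a+\psi]_{[-2,1]}.$$

**Lemma C.2 (Regularity).** We have $t(\gamma(s))=s$. Also $|t(z)-t(z')|\le\|z-z'\|$ whenever both values are defined and $\|z-z'\|\le h$. The map $\Psi_z$ is flat, $\Psi_a$ is 2-Lipschitz, and $\|\Psi\|\le3$.

**Lemma C.3 (Only the End Is Stable).** If $\|(z,a)-\Psi(z,a)\|\le h/100$, then $\|z-\gamma(H)\|\le h/100$.

A *lookup* of a word $v$ returns "absent" if $v$ is not in the hidden sequence. If $v=v_j$, it returns $j$ and those of $v_{j-2},\dots,v_{j+2}$ that exist. For each $z$, fix a represented point of $X$ nearest to $z$, and let $v(z)$ be its dominant word.

**Lemma C.4 (Locality).** If $\|z-\gamma(s)\|\le5h$, then $v(z)=v_j$ for some $j$ with $|s-j/2|\le1/2$. Given $v_0$, one lookup of $v(z)$ determines $\Psi(z,a)$.

### C.3 Completing the Proof of Theorem 3.2

**Hardness of $\Psi$.** Consider an algorithm that evaluates $\Psi$ at $H-2$ points and then outputs a point. By Lemma C.4, each evaluation can be simulated by one lookup. Count the output as lookup number $H-1$. By Lemmas C.3 and C.4, an output with residual at most $h/100$ names a word $v_j$ with $j\ge2H-1$.

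Reveal $v_0,\dots,v_{2t}$ before lookup $t$. In a *reference run*, answer "absent" at step $t$ whenever the word is not among these. The $t$-th lookup of this run is then a function of the algorithm's coins and $v_0,\dots,v_{2t}$.

Given this information, there are at most $2H$ remaining hidden words, and they are uniform among at least $M/2$ possibilities. So lookup $t$ hits one of them with probability at most $4H/M$.

With probability at least $1-4H^2/M\ge3/4$, there is no hit. In that case the true run equals the reference run, and the algorithm fails. Hence some fixed hidden sequence makes it fail with probability at least $3/4$.

We now realize $\Psi$ as a federation with $\ell(\theta;Z)=\frac12\|\theta-Z\|^2$. Coordinates beyond the first $2m+3$ are mapped to zero.

**Large $\rho$.** Give each of $u_1,u_2,a$ to its own client. Split the $2m$ coordinates of $y$ among $\lceil2m/k\rceil$ further clients, with at most $k$ each. Let $\Psi^{(i)}$ be $\Psi$ with all coordinates outside group $i$ set to zero.

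Let $p_i=1/N$, and let $\mathcal D_i(\theta)$ be the point mass at $N\Psi^{(i)}(\theta)$. Then $\Phi=\Psi$. Assumption 2.3 holds with $s_i$ a multiple of the coordinates of $\Psi$ in group $i$, and with $p_i\epsilon_i$ any positive Lipschitz bound for $\Psi^{(i)}$.

By flatness, a group of $g$ coordinates of $y$ has Lipschitz constant at most $C\sqrt{g/m}$. Therefore
$$\sum_ip_i\epsilon_i\le C_0\big(1+\sqrt{m/k}\big)$$
for a universal $C_0\ge1$. If $\rho\ge2C_0$, take
$$m=\min\big\{\lfloor(d-3)/2\rfloor,\ \lfloor k\rho^2/(4C_0^2)\rfloor\big\}.$$
The feedback strength is then at most $\rho$. Put $\vartheta=1$ in this case.

**Small $\rho$.** If $1<\rho<2C_0$, the hypothesis $k\rho^2\ge C$ ensures $k\ge5$. Take $m=\lfloor(k-3)/2\rfloor$. Use one client, whose data are the point
$$\Psi'(x)=(1-\vartheta)\bar x+\vartheta\Psi(\bar x),$$
where $\bar x$ is the projection of $x$ onto the ball of radius 3. For $\vartheta=\min\{1,c(\rho-1)\}$, this map is $\rho$-Lipschitz, and $\Psi'/\rho$ is a signal of dimension at most $k$. Since $\Psi'(x)$ lies in the ball,
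$$\|x-\Psi'(x)\|\ge\|\bar x-\Psi'(x)\|=\vartheta\|\bar x-\Psi(\bar x)\|.$$

**Choice of $n$.** In both cases $m\ge c\min\{d,k\rho^2\}$, and a deployment reveals no more than one value of $\Psi$. The data are deterministic and bounded, so Assumption 2.5 holds with $\sigma=0$. Rescaling by $R/3$ gives Assumption 2.4.

Take the largest $n$ with $\xi\le\vartheta Rh/300$. If $R/\xi$ is large in terms of $\rho$, then $4^n\ge(R/\xi)^{1/2}$, and
$$H-2\ge ce^{mn/16}\ge(R/\xi)^{cm}.$$
This proves the theorem. ∎

### C.4 Deferred Proofs of Key Lemmas

**Proof of Lemma C.1.** Write $z=\Pi(t,v,v')$ and $z'=\Pi(t',w,w')$, and put $D=\|z-z'\|$. By periodicity we may assume $|t-t'|\le1/2$. The first two coordinates give $D\ge4|t-t'|$.

Thus $z''=\Pi(t,w,w')$ is within $2D$ of $z'$ in both norms, and $\|z-z''\|\le3D$. By (6), $\|z-z''\|_*\le24D$. This proves part 1.

If the dominant word of $z$ differs from the corresponding word of $z'$, then (6) gives $3D\ge4^{-n}/(3\sqrt2)$. This forces $D>10h$, proving part 2.

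For part 3, part 2 implies $|s-s'|\le3/4$. If $|s-s'|>1/2$, the first two coordinates would be at least $\sqrt2$ apart. So $|s-s'|\le1/2$, and those coordinates give the claim. ∎

**Proof of Lemma C.2.** Let $\gamma(s_0)$ be nearest to $z$, with $\Delta=\Delta(z)\le2h$. Let $s$ attain $t(z)$, and put $D=\|z-\gamma(s)\|$. Minimality and Lemma C.1(3) give
$$s+D\le s_0+\Delta,\qquad4|s-s_0|\le D+\Delta.$$
Consequently
$$D\le5\Delta/3,\qquad|t(z)-s_0|\le\Delta.\tag{7}$$
The second bound gives $t(\gamma(s_0))=s_0$. By the first, $s$ remains admissible for every $z'$ within $h$ of $z$. Thus $t(z')\le t(z)+\|z-z'\|$, and symmetry gives the Lipschitz bound.

Write $S=P+b\cdot(\gamma(\cdots)-P)$. Where $\Delta\le2h$, the difference $\gamma(\cdots)-P$ has $*$-norm at most $Ch$. This follows from (7) and $P(\gamma(s_0))=\gamma(s_0)$. The difference also satisfies the flatness bound for pairs of such points within distance $h$.

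The cutoff $b$ is $1/h$-Lipschitz and vanishes when $\Delta\ge2h$. So $S$ satisfies the flatness bound for all pairs within distance $h$. Subdividing segments extends it to all pairs.

Finally, $\|S\|_*\le1$. Hence $\Psi_z$ is flat and $\|\Psi_z\|\le2$. The remaining claims hold because $\psi$ is 1-Lipschitz and $|\Psi_a|\le2$. ∎

**Proof of Lemma C.3.** Put $r=h/100$. We first make two observations.

*(i) If $a\le-1/2$ and $\|z-\gamma(0)\|\le h/2$, then $\|z-\gamma(0)\|\le r$.* Indeed, $t(z)\le h/2$ and $b(z)=1$, so $S=\Psi_z=\gamma(0)$.

*(ii) If $a\ge-1$ and $\Delta(z)\le h$, then $\|z-\gamma(s)\|\le r$ for some $s$. Moreover, $s=0$ if $a\le-1/2$, and $s=H$ if $a\ge1/2$.* Here $\Psi_z=\gamma(s)$ with $s=[t(z)+h[a]_{[-1,1]}]_{[0,H]}$. Lemma C.2 gives $|t(z)-s|\le r$. If $a\le-1/2$ and $s>0$, then $s\le t(z)-h/2$, a contradiction. The case $a\ge1/2$ is symmetric.

Next we show that
$$\psi\ge-r\quad\Longrightarrow\quad\Delta(z)\le h/2\ \text{ and }\ \psi\ge h/4-r.\tag{8}$$
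The bound on $\Delta$ is immediate from the definition of $\psi$. If $a>-1/2$, then (ii) gives $\psi_2\ge h/4-r$.

Suppose $a\le-1/2$. If $\psi_1\ge-r$, apply (i). Otherwise $\psi_2\ge-r$, which forces $a\ge-1$, and we apply (ii). In both cases $\|z-\gamma(0)\|\le r$, so $\psi_1\ge h/4-r$. This proves (8).

The condition $|a-\Psi_a|\le r$ leaves three cases.

- If $-2<a+\psi<1$, then $|\psi|\le r$. This contradicts (8).
- If $a+\psi\le-2$, then $|a+2|\le r$ and $\psi\le r$. But $\|z-\gamma(0)\|\le r+4r$, so $\psi_1\ge h/4-5r>r$, a contradiction.
- If $a+\psi\ge1$, then $|a-1|\le r$ and $\psi\ge-r$. Now (8) and (ii) give $\|z-\gamma(H)\|\le r$. ∎

**Proof of Lemma C.4.** If $\|z-\gamma(s)\|\le5h$, the point of $X$ nearest to $z$ is within $10h$ of $\gamma(s)$. Lemma C.1(2) gives the first claim.

If the lookup returns "absent", then $\Delta(z)>5h$. In that case $\Psi(z,a)$ depends only on $P$ and $\gamma(0)$.

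If it returns $j$, it determines $\gamma(s)$ for all $|s-j/2|<1$. These parameters include every $s$ with $\|z-\gamma(s)\|\le5h$, and everything within $3h$ of such an $s$. By (7), no other part of the path except $\gamma(0)$ enters $\Psi(z,a)$. ∎

## D Proof of Theorem 3.3 and Proposition 3.4

### D.1 Additional Notation

Condition on the server model $x$ at the start of a round, and recall that $h=\eta E$. Let $\theta_i^e$ and $g_i^e$, for $0\le e<E$, be the local iterates and stochastic gradients. Put
$$W=1+\|x\|^2,\qquad\Gamma=\|F(x)\|^2+(\sigma^2+\varsigma^2)W,\qquad\delta=\max_{i,e}\mathbb E\|\theta_i^e-x\|^2.$$

In every scheme, the server uses weights $w_i\ge0$ that sum to one and are independent of the samples. They satisfy
$$\mathbb Ew_i=p_i,\qquad\mathbb E\sum_iw_i^2\le\min\Big\{1,\ \omega+\sum_ip_i^2\Big\},\qquad\mathbb E\Big\|\sum_iw_i(F_i(x)-F(x))\Big\|^2\le\omega\varsigma^2W.$$

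### D.2 Proof of Theorem 3.3

**Local drift.** Assumption 2.5 and the Lipschitz bound on $F_i$ give
$$\mathbb E\|g_i^e\|^2\le3\Gamma+3(\Lambda^2+\sigma^2)\delta.$$
Hence $\delta\le3h^2\Gamma+3h^2(\Lambda^2+\sigma^2)\delta$. Since $c_1h^2\le1/8$, we obtain $\delta\le6h^2\Gamma$.

**The update.** The next server model is $x^+=x-h(F(x)+b+n)$, where
$$b=\sum_i\frac{w_i}E\sum_e\big(F_i(\theta_i^e)-F_i(x)\big),$$
$$n=\sum_iw_i\Big(F_i(x)-F(x)+\frac1E\sum_e\big(g_i^e-F_i(\theta_i^e)\big)\Big).$$
The gradient errors are martingale differences and are independent across clients. Therefore
$$\mathbb E\|b\|^2\le\Lambda^2\delta,\qquad\mathbb En=0,\qquad\mathbb E\|n\|^2\le v^2W+2\sigma^2\delta.$$

**Descent.** Write $F=F(x)$. Proposition 2.7 gives
$$\mathbb EV(x^+)\le V(x)-\tfrac h2\|F\|^2+2h\chi\|F\|\,\mathbb E\|b\|+\tfrac32\beta h^2\big(\|F\|^2+\mathbb E\|b\|^2+\mathbb E\|n\|^2\big).$$
Use $2\chi\|F\|\|b\|\le\|F\|^2/8+8\chi^2\|b\|^2$ and $\beta h\le1/12$. This gives
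$$\begin{aligned}\mathbb EV(x^+)&\le V(x)-\tfrac h4\|F\|^2+9h\chi^2(\Lambda^2+\sigma^2)\delta+\tfrac32\beta h^2v^2W\\&\le V(x)-h\big(\tfrac14-c_1h^2\big)\|F\|^2+hBW.\end{aligned}$$

By (5), $W\le1+2R^2+2\|F\|^2/\mu^2$. The second step-size condition now yields
$$\mathbb EV(x^+)\le V(x)-\tfrac h8\|F(x)\|^2+hB(1+2R^2).$$
Sum over the $T/E$ rounds. The bounds $V(0)-\inf V\le4\chi\Lambda R^2$ and $\|x-\Phi(x)\|\le\|F(x)\|/\mu$ finish the proof. ∎

### D.3 Proof of Proposition 3.4

Choose $\alpha\in(0,\pi/2)$ with $(\rho/2)\cos\alpha>1$. Let $O$ be rotation by $\alpha$, let $\bar x$ be the projection of $x$ onto the unit disc, and put $\Psi(x)=(\rho/2)O\bar x$.

Use the quadratic loss and $p_1=p_2=1/2$. Give client $i$ the data point $2\Psi_i(x)e_i$. Its signal is $(O\bar x)_i$ and its sensitivity is $\rho$, and $\Phi=\Psi$. Translate the instance so that the algorithm's initial point has $\|x\|=1$ in these coordinates.

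Each $F_i$ is Lipschitz and vanishes at $x=0$. A round whose step sizes sum to $h\le1$ therefore satisfies
$$x^+=x-hF(x)+O_\rho(h^2\|x\|),$$
uniformly in $E$. For $\|x\|\le1$,
$$-\langle F(x),x\rangle=\big((\rho/2)\cos\alpha-1\big)\|x\|^2.$$

So there is $h_0>0$ such that, for $h\le h_0$, we have $\|x^+\|\ge\|x\|$ when $\|x\|\le1$, and $\|x^+\|\ge1/2$ when $\|x\|>1$. Every server iterate thus has norm at least $1/2$. Since $\Psi(x)$ makes angle $\alpha$ with $x$,
$$\|x-\Phi(x)\|\ge\|x\|\sin\alpha\ge\tfrac12\sin\alpha.$$
Take $\xi_0=\frac14\sin\alpha$. ∎
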